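# Sharp Dynamic Foundations for Static Games with Anchored Markov States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated play of a finite incomplete information game whose state follows an irreducible and aperiodic Markov chain, when players act on their own signals and past feedback. Lomys, Magnolfi and Roncoroni (2020) show that asymptotic no regret is equivalent to convergence of the empirical distribution to the set of Bayes (coarse) correlated equilibria. We prove the equivalence for a subset of these equilibria, which we call causal. The subset is the smallest possible whenever the environment is *anchored*. This condition holds for every game if one row of the transition matrix is positive, and for every chain if payoffs are generic. In anchored environments, each causal equilibrium is the limit of play under universally consistent algorithms, and a single uncoupled rule has exactly the causal equilibria as its limit points. For these environments we also give polyhedral approximations and a finite-sample bound that is uniform over behavior. Without an anchor, the smallest limit set cannot in general be approximated by any algorithm, even with two players.

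**Keywords:** Bayes Correlated Equilibrium; Learning in Games; No Regret; Hidden Markov States; Partial Identification.

**JEL Classification:** C57; C72; C73.

## 1 Introduction

An analyst who believes that firms minimize regret would like to know all that this belief implies for their long-run behavior. Lomys, Magnolfi and Roncoroni (2020, hereafter LMR) provide one implication. Their Theorem 1 states that regrets are asymptotically at most $\varepsilon$ if and only if the empirical distribution of actions, signals, and states approaches the Bayes correlated $\varepsilon$-equilibria of Bergemann and Morris (2016), or their coarse analog. However, such an equilibrium may rely on a mediator who sees the current state and everybody's current signal. Learning players have only their own signals and their own past. Which of these equilibria can they reach?

In this paper, we answer the question for *anchored* environments. The class contains every game whose transition matrix has a positive row. It also contains every game in which feedback reveals past states, as it does when payoffs are generic.

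We proceed in two steps. First, in every environment, we replace the limit set of LMR with the subset of *causal* equilibria. Second, we show that in anchored environments no further reduction is possible. Each causal equilibrium is the almost sure limit under algorithms that keep regret low against arbitrary opponents. Moreover, one uncoupled rule approaches every causal equilibrium infinitely often (Theorem 1).

The causal equilibria form an explicit polytope when feedback reveals the state. In any anchored environment, and for $\varepsilon>0$, they lie between two polytopes, built from $K$ periods of play, at distance $O(1/K)$ (Theorem 2). In anchored environments, the restrictions that we add to those of LMR also hold in a sample of size $N$, with high probability, up to an error $O(\sqrt{\log N/N})$, whatever the players do (Theorem 3).

The reduction can be large. If $\varepsilon>0$, some player has two actions, and another has two signals, then the causal equilibria have lower dimension than the set of LMR. Thus almost every Bayes correlated $\varepsilon$-equilibrium is out of reach (Proposition 1). In an investment example, our restrictions bound a parameter on which Bayes correlated equilibrium is silent. Finally, some condition on the environment is unavoidable for an effective answer: in general, approximating the smallest limit set is undecidable (Theorem 4).

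**Related Literature.** Lomys and Magnolfi (2024) develop the approach of LMR into an inference method that uses the convergence rates of no-regret algorithms. Their limit object remains the set of Bayes coarse correlated equilibrium predictions. For types drawn independently over time, Hartline, Syrgkanis and Tardos (2015) and Fujii (2023) show convergence to smaller sets, related to the agent normal form equilibria of Forges (1993). The observation that learning imposes restrictions beyond obedience is theirs, and our set reduces to the agent normal form set in the i.i.d. case. Our contribution concerns persistent hidden states. There, the past is privately informative, and actions determine what each player learns from it.

For complete information games, Monnot and Piliouras (2017) and Maiti, Liu, Jamieson and Ratliff (2026) reach a prescribed equilibrium by following a schedule and falling back on a no-regret algorithm. We use this idea, although our players cannot observe deviations. D'Andrea and Light (2026) obtain a smallest limit set for a different regret notion in stochastic games. They allow actions to affect transitions, but their states are public.

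Bounding a long-run quantity by finite-horizon problems, with and without knowledge of the initial state, is familiar from finite-state channels (Gallager (1968)). Chatterjee, Saona and Ziliotto (2022) and Chatterjee, Lurie, Saona and Ziliotto (2026) give related approximations of long-run values in single-agent and zero-sum problems. We credit other techniques where we use them.

**Road Map.** Section 2 sets up the model. Section 3 defines causal equilibria and proves the main theorem. Section 4 draws the implications for data, and Section 5 works out an example. Section 6 treats unknown transitions and environments without an anchor. Section 7 concludes. Appendix A constructs the algorithms, and Appendix B contains the remaining proofs.

## 2 Model

### 2.1 Setup

**One-Shot Game.** There are $I$ players and a finite set of states $\Theta$. Player $i$ has a finite action set $A_i$, a finite signal set $T_i$, and a payoff function $u_i\colon A\times\Theta\to\mathbb R$, where $A:=\prod_iA_i$. In state $\theta$, a signal profile in $T:=\prod_iT_i$ is drawn from a full-support distribution $\pi(\cdot\mid\theta)$. The prior is $\psi$. An *outcome* is an element $\omega=(a,t,\theta)$ of $\Omega:=A\times T\times\Theta$.

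**Repeated Game.** Each player has a *feedback map* $\varphi_i\colon\Omega\to Y_i$, with $Y_i$ finite, from whose value he can read his payoff. The leading case is *payoff-only feedback*, $\varphi_i=u_i$.

**Assumption 1.** *The states $(\theta^n)_{n\ge0}$ form an irreducible and aperiodic Markov chain with transition probabilities $P(\cdot\mid\cdot)$, stationary distribution $\psi$, and arbitrary initial distribution. In each period $n\ge1$:*

*(i) Signals $t^n$ are drawn from $\pi(\cdot\mid\theta^n)$, independently across periods given the states.*

*(ii) Player $i$ chooses $a_i^n$ as a function of a random seed, of $t_i^1,\dots,t_i^n$, and of his past feedback.*

*(iii) Player $i$ observes $\varphi_i(\omega^n)$, where $\omega^n:=(a^n,t^n,\theta^n)$.*

*The seeds may be correlated across players, but are jointly independent of states and signals.*

This is the timing of LMR. We call the game, together with $P$ and the feedback maps, an *environment*. The functions in (ii) form player $i$'s *algorithm*.

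A *$K$-plan* is a profile of deterministic algorithms for $K$ periods. There are finitely many $K$-plans. Let $\mathcal F_n$ be generated by the seeds, $\theta^0$, and $\omega^1,\dots,\omega^n$. Fixing the seeds and the past leaves each player with a deterministic algorithm, so we have:

> **(M)** Conditional on $\mathcal F_n$, the next $K$ outcomes are distributed as the outcomes of some $K$-plan with initial state $\theta^n$.

### 2.2 Regrets

The *empirical distribution* $Z^N\in\Delta(\Omega)$ gives the frequency of each outcome in periods $1,\dots,N$. Write $\langle f,\nu\rangle:=\sum_\omega f(\omega)\nu(\omega)$. Throughout, $\mathcal G$ denotes one of two finite families of functions on $\Omega$. The *internal* family consists of the functions

$$g(a,t,\theta)=\mathbb 1\{t_i=\bar t_i,\ a_i=j\}\,\big[u_i((k,a_{-i}),\theta)-u_i(a,\theta)\big],$$

indexed by a player $i$, a signal $\bar t_i\in T_i$, and actions $j,k\in A_i$. The *external* family omits the condition $a_i=j$. The regrets of LMR are the positive parts of the numbers $\langle g,Z^N\rangle$. All our results hold for both families.

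**Definition 1** (Asymptotic Regret and Safety)**.** *Let $\varepsilon\ge0$ and $R^N:=\max_{g\in\mathcal G}\langle g,Z^N\rangle$. A path of play has asymptotic $\varepsilon$-regret ($\varepsilon$-AR) if $\limsup_NR^N\le\varepsilon$.*

*An algorithm is $\varepsilon$-safe if each of its user's regrets has upper limit at most $\varepsilon$, almost surely, against every adversary. In each period, the adversary chooses the player's signal and the feedback that each action would bring. It knows the past, but not the player's current or future randomization.*

Safety is universal consistency, applied signal by signal. If all players use $\varepsilon$-safe algorithms with independent seeds, then play has $\varepsilon$-AR almost surely.

We use the total variation distance $d(\nu,\nu'):=\max_{f\in[0,1]^\Omega}\langle f,\nu-\nu'\rangle$. By the minimax theorem, every nonempty compact convex set $M\subseteq\Delta(\Omega)$ satisfies

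$$d(\nu,M)=\max_{f\in[0,1]^\Omega}\Big[\langle f,\nu\rangle-\max_{\nu'\in M}\langle f,\nu'\rangle\Big].\tag{1}$$

Let $D:=\max_{g\in\mathcal G}(\max g-\min g)$, so that $|\langle g,\nu-\nu'\rangle|\le D\,d(\nu,\nu')$ for all $g\in\mathcal G$.

## 3 Causal Equilibria and ε-Regret Dynamics

### 3.1 Equilibrium Notions

The set of *$\varepsilon$-obedient* distributions is

$$O(\varepsilon):=\{\nu\in\Delta(\Omega):\langle g,\nu\rangle\le\varepsilon\text{ for all }g\in\mathcal G\}.$$

A distribution is *consistent* if its marginal on $T\times\Theta$ is $\pi(t\mid\theta)\psi(\theta)$. We denote by $BCE(\varepsilon)$ the set of consistent distributions in $O(\varepsilon)$. This is the limit set of LMR: the Bayes correlated $\varepsilon$-equilibria for the internal family, and their coarse analog for the external family.

We strengthen consistency. For a $K$-plan $\sigma$, let

$$\mu(\sigma,\theta):=\mathbb E_\sigma[Z^K\mid\theta^0=\theta],\qquad\mu(\sigma):=\sum_\theta\psi(\theta)\mu(\sigma,\theta),$$

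and define the polytopes

$$L_K^-:=\operatorname{conv}\{\mu(\sigma):\sigma\text{ a $K$-plan}\},\qquad L_K^+:=\operatorname{conv}\Big\{\sum_\theta\psi(\theta)\mu(\sigma_\theta,\theta):\text{each }\sigma_\theta\text{ a $K$-plan}\Big\}.$$

The first describes what players can do in $K$ periods when they start without information. The second describes what they can do when the initial state is announced.

**Definition 2** (Causal Equilibrium)**.** *The set of causal distributions is $L:=\bigcap_{K\ge1}L_K^+$. The set of causal $\varepsilon$-equilibria is $E(\varepsilon):=L\cap O(\varepsilon)$.*

By stationarity of $\psi$, causal distributions are consistent, so $E(\varepsilon)\subseteq BCE(\varepsilon)$. The first polytope $L_1^+$ consists of the distributions

$$\nu(a,t,\theta)=\pi(t\mid\theta)\sum_{\theta'}\psi(\theta')P(\theta\mid\theta')\sum_{s}\kappa(s\mid\theta')\,\mathbb 1\{s(t)=a\}.\tag{2}$$

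Here $s$ ranges over profiles of maps $s_i\colon T_i\to A_i$, and each $\kappa(\cdot\mid\theta')$ is a probability distribution. In words, a mediator who knows only the previous state recommends strategies.

**Definition 3** (Anchor)**.** *An environment is anchored if there are $a^*\in A$, a nonempty set $\Theta^*\subseteq\Theta$, and $\theta^*\in\Theta$ such that:*

*(i) When $a^*$ is played, each player's feedback determines whether the state is in $\Theta^*$.*

*(ii) For every $\theta\in\Theta^*$, the support of $P(\cdot\mid\theta)$ is contained in that of $P(\cdot\mid\theta^*)$.*

**Remark 1.** Each of the following conditions gives an anchor.

- Some row $P(\cdot\mid\theta^*)$ has full support. Take $\Theta^*=\Theta$. Payoffs, signals, and feedback are unrestricted.
- Feedback is *revealing*, meaning that each $\varphi_i(a,t,\theta)$ determines $\theta$. Take $\Theta^*=\{\theta^*\}$. The chain is unrestricted. Feedback is revealing whenever each $u_i$ is injective, hence for all payoffs outside finitely many hyperplanes.

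Let $H\ge1$ be the maximum, over states $\theta$ and $\theta'$, of the expectation of $\min\{n\ge1:\theta^n=\theta'\}$ given $\theta^0=\theta$. In an anchored environment, let $\delta$ be the smallest positive entry of $P(\cdot\mid\theta^*)$, and put

$$C:=3H/\delta.$$

### 3.2 The Limit Set of ε-Regret Dynamics

We call a learning rule *uncoupled* if a player can run it knowing only his own sets $A_i,T_i,Y_i$ and how to read his payoff from his feedback, using a seed independent of the others' seeds. In particular, he need not know $P$, $\pi$, or the number of players.

**Theorem 1** (The Limit Set)**.** *Let $\varepsilon\ge0$.*

*(i) In every environment and under every profile of algorithms, almost surely, play has $\varepsilon$-AR if and only if $d(Z^N,E(\varepsilon))\to0$.*

*(ii) In every anchored environment, each $\nu\in E(\varepsilon)$ is the almost sure limit of $Z^N$ under some profile of $\varepsilon$-safe algorithms with independent seeds.*

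*(iii) There is an uncoupled $\varepsilon$-safe rule such that, in every anchored environment, if all players use it, then the set of limit points of $(Z^N)$ is almost surely equal to $E(\varepsilon)$.*

Part (i) implies Theorem 1 of LMR, because $E(\varepsilon)\subseteq BCE(\varepsilon)\subseteq O(\varepsilon)$. Parts (ii) and (iii) show that, in anchored environments, no smaller closed set will do. This remains true if we consider only safe algorithms that converge, or only safe algorithms that are uncoupled. The next theorem describes the set.

**Theorem 2** (Description of the Limit Set)**.**

*(i) In every environment, $L_K^-\subseteq L\subseteq L_K^+$. If the environment is anchored, then the Hausdorff distance between $L_K^-$ and $L_K^+$ is at most $C/K$. If in addition $\varepsilon>0$, then the polytopes $L_K^-\cap O(\varepsilon)$ and $L_K^+\cap O(\varepsilon)$, which enclose $E(\varepsilon)$, are at Hausdorff distance at most $(1+D/\varepsilon)C/K$.*

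*(ii) If feedback is revealing or states are i.i.d., then $L=L_1^+$. Hence, for every $\varepsilon\ge0$, $E(\varepsilon)$ is the polytope of $\varepsilon$-obedient distributions of the form (2).*

The proofs rest on three lemmas. For $f\in\mathbb R^\Omega$, suppose that the players cooperate to maximize the sum of $f$ over $K$ periods, and define

$$V_K(\theta):=K\max_\sigma\langle f,\mu(\sigma,\theta)\rangle,\qquad V_K:=\max_\theta V_K(\theta),$$

$$V_K^+:=\sum_\theta\psi(\theta)V_K(\theta),\qquad V_K^-:=K\max_\sigma\langle f,\mu(\sigma)\rangle.$$

As functions of $f$, the ratios $V_K^\pm/K$ are the support functions of $L_K^\pm$. The key fact is that, with an anchor, knowing the initial state is worth only a bounded amount, however long the horizon.

**Lemma 1.** *The limit $v(f):=\lim_KV_K^+/K$ exists and equals $\max_{\nu\in L}\langle f,\nu\rangle$. For $f\in[0,1]^\Omega$,*

$$V_K^-\le Kv(f)\le V_K^+\le V_K\le V_K^++H.\tag{3}$$

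*If the environment is anchored, then for such $f$ we also have*

$$V_K\le V_K^-+C.\tag{4}$$

*Proof.* By (M) and stationarity, $V_{K+K'}^+\le V_K^++V_{K'}^+$. By Fekete's lemma, the limit exists and equals $\inf_KV_K^+/K$. It is a finite sublinear function of $f$. It is therefore the support function of $\{\nu:\langle f,\nu\rangle\le v(f)\text{ for all }f\}$, and this set is $\bigcap_KL_K^+$.

Restarting a $K$-plan $b$ times gives $bV_K^-\le V_{bK}^-\le V_{bK}^+$. Dividing by $b$ and letting $b\to\infty$ gives $V_K^-\le Kv(f)$.

Now let $f\in[0,1]^\Omega$, so that $V_K(\theta)$ is nondecreasing in $K$. Fix $\theta'$. From any initial state, the periods up to the first visit to $\theta'$ contribute at most $H$ in expectation. By (M), the remaining periods contribute at most $V_K(\theta')$. Thus

$$V_K\le H+V_K(\theta')\qquad\text{for every }\theta'.\tag{5}$$

Averaging over $\theta'$ completes the proof of (3).

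To prove (4), let $\sigma$ attain $V_K(\theta^*)$. Let $W(\theta)$ be the expected sum of $f$ under $\sigma$ when the state in the first period of play is $\theta$. By (M), $W(\theta)\le1+V_K$. By (5),

$$\sum_\theta P(\theta\mid\theta^*)\big[1+V_K-W(\theta)\big]=1+V_K-V_K(\theta^*)\le1+H.$$

Every bracket is nonnegative. Hence

$$W(\theta)\ge V_K-(1+H)/\delta\qquad\text{whenever }P(\theta\mid\theta^*)>0.\tag{6}$$

Let the players use $a^*$ through the first period $\tau\ge1$ in which $\theta^\tau\in\Theta^*$, and then start $\sigma$. By Definition 3(i), they all recognize $\tau$. By Definition 3(ii), inequality (6) applies to $\theta^{\tau+1}$. The expected sum over periods $\tau+1,\dots,\tau+K$ is thus at least $V_K-(1+H)/\delta$. The sum over periods $1,\dots,K$ falls short of that sum by at most $\tau$, and $\mathbb E\tau\le H$. Therefore

$$V_K^-\ge V_K-(1+H)/\delta-H\ge V_K-C.\qquad\blacksquare$$

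The second lemma replaces joint randomization with the calendar.

**Lemma 2.** *For every integer $b\ge1$, each point of $L_K^-$ is within distance $|\Omega|/b$ of $\mu(\sigma)$ for some $bK$-plan $\sigma$.*

*Proof.* By Carathéodory's theorem, the point is a convex combination of at most $|\Omega|$ points $\mu(\sigma^j)$. Round the weights to numbers $b_j/b$, with integers $b_j\ge0$ summing to $b$, changing each weight by at most $1/b$. Run the plans one after another, using $\sigma^j$ exactly $b_j$ times and forgetting the past at each start. By stationarity, the resulting plan has mean $\sum_j(b_j/b)\mu(\sigma^j)$. ∎

The third lemma turns plans into safe algorithms. For $m\ge0$, *epoch* $m$ consists of periods $2^m,\dots,2^{m+1}-1$. A *schedule* is a deterministic sequence of integer lengths $\ell_m\ge1$ and tolerances $\eta_m>0$ such that $\eta_m\to0$ and, for all large $m$, $\ell_m\le m$ and $\eta_m\ge1/m$.

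**Lemma 3.** *Fix $\varepsilon\ge0$ and a schedule. Suppose that, before play begins, each player selects his component of an $\ell_m$-plan $\sigma_m$ for every $m$, possibly by independent randomization. There is an uncoupled "guarded" algorithm, which takes these components as input, with the following properties.*

*(a) It is $\varepsilon$-safe.*

*(b) Suppose that all players use it. Then there is a constant $c$ such that, almost surely, the following holds for all large $m$ with $\mu(\sigma_m)\in O(\varepsilon+\eta_m/2)$. For every $n\le2^m$, the vector of outcome counts in the first $n$ periods of epoch $m$ is within $c\,2^{7m/8}$ of $n\mu(\sigma_m)$ in the $\ell^1$ norm.*

Appendix A gives the algorithm and proves Lemma 3.

**Proof of Theorem 2.** We begin with an observation. Let $\nu_0$ be the outcome distribution of a Bayes Nash equilibrium of the one-shot game. Then $\nu_0\in O(0)$, and $\nu_0\in L_K^-$ for all $K$. Let $\varepsilon>0$, and let $M$ be a compact convex set containing $\nu_0$. Then

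$$d(\nu,M\cap O(\varepsilon))\le(1+D/\varepsilon)\,d(\nu,M)\qquad\text{for all }\nu\in O(\varepsilon).\tag{7}$$

Indeed, let $\nu'\in M$ be at distance $r=d(\nu,M)$ from $\nu$. Then $\nu'\in O(\varepsilon+Dr)$. With $w:=Dr/(\varepsilon+Dr)$, the point $(1-w)\nu'+w\nu_0$ lies in $M\cap O(\varepsilon)$ and is within $r+w$ of $\nu$.

*Part (i).* The inclusions follow from (3). The first distance bound follows from (1) and $V_K^+\le V_K^-+C$. The second follows from the first and (7).

*Part (ii).* If states are i.i.d., then $\mu(\sigma,\theta)=\mu(\sigma)$ for all $\theta$, so $L_1^+=L_1^-\subseteq L$. Suppose instead that feedback is revealing. A vertex of $L_1^+$ assigns a strategy profile $s_{\theta'}$ to each previous state $\theta'$. The players can use $s_{\theta^{n-1}}$ in every period $n\ge2$. The corresponding $K$-plan has a mean that lies in $L$ and is within $1/K$ of the vertex. Since $L$ is closed and convex, $L_1^+\subseteq L$. ∎

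Let $L^-$ be the closure of $\bigcup_KL_K^-$. By Theorem 2, $L^-\subseteq L$, with equality in anchored environments. Also, $E(\varepsilon)$ is never empty, since it contains $\nu_0$.

**Proof of Theorem 1.** *Part (i).* Fix $f\in[0,1]^\Omega$ and $K$, and divide time into blocks of length $K$. By (M), the sum of $f$ over a block has conditional expectation at most $V_K$ given the past. By the strong law for bounded martingale differences,

$$\limsup_N\langle f,Z^N\rangle\le V_K/K\qquad\text{a.s.}$$

By (3), $V_K/K\to v(f)$. Apply this to all $K$ and all rational $f$. Almost surely, every limit point $\nu$ of $(Z^N)$ then satisfies $\langle f,\nu\rangle\le v(f)$ for all $f\in[0,1]^\Omega$, and so lies in $L$ by (1).

On any path, $\varepsilon$-AR holds if and only if every limit point lies in $O(\varepsilon)$, because $\mathcal G$ is finite and $\Delta(\Omega)$ is compact. These two facts give the claim.

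*Part (ii).* We prove, in any environment, that every $\nu\in L^-\cap O(\varepsilon)$ is attained. By Lemma 2, there is a sequence of plans whose means converge to $\nu$. Repeating its terms as needed, we obtain plans $\sigma_m$ with $\mu(\sigma_m)\to\nu$ and with lengths $\ell_m\le m$ for large $m$. Set $\eta_0:=1$ and

$$\eta_m:=1/m+2D\,d(\mu(\sigma_m),\nu)\qquad(m\ge1).$$

This is a schedule, and $\mu(\sigma_m)\in O(\varepsilon+\eta_m/2)$ for $m\ge1$. Let all players use the guarded algorithm, which is safe by Lemma 3(a). Let $n_m$ be the number of periods of epoch $m$ up to time $N$. By Lemma 3(b),

$$NZ^N=\sum_mn_m\,\mu(\sigma_m)+O(N^{7/8})\qquad\text{a.s.}$$

Hence $Z^N\to\nu$ almost surely.

*Part (iii).* We use independent random search, in the spirit of Foster and Young (2006). Let $J_r$ be the largest number of $r^4$-plans in an environment where $I$ and all the numbers $|A_i|,|T_i|,|Y_i|$ are at most $r$.

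Group the epochs into consecutive *eras* $r=1,2,\dots$. Era $r$ consists of $\max\{(r+1)^4,\,rJ_r\}$ *seasons*, each made of $r$ consecutive epochs. Throughout era $r$, set $\ell_m=r^4$ and $\eta_m=1/r$. Every epoch of an era $r\ge2$ has index $m\ge r^4$, so this is a schedule. It does not depend on the environment.

For each season of era $r$, each player independently draws his component of an $r^4$-plan uniformly at random. He uses it as the input of the guarded algorithm in all epochs of that season. This rule is uncoupled and $\varepsilon$-safe. By part (i), its limit points almost surely lie in $E(\varepsilon)$.

Conversely, fix an anchored environment and $\nu\in E(\varepsilon)$. Apply Theorem 2(i) and Lemma 2 with $K=b=r^2$. They give an $r^4$-plan $\sigma^r$ with

$$d(\mu(\sigma^r),\nu)\le(C+|\Omega|)/r^2.$$

In particular, $\mu(\sigma^r)\in O(\varepsilon+1/(2r))$ for large $r$. For large $r$, the probability that no season of era $r$ draws $\sigma^r$ is at most $(1-1/J_r)^{rJ_r}\le e^{-r}$. By the Borel–Cantelli lemma, almost surely every late era has a season that draws it.

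Let $N_r$ be the last period of such a season. The season accounts for a fraction at least $1-2^{-r}$ of the first $N_r$ periods. By Lemma 3(b),

$$d(Z^{N_r},\nu)\le2^{-r}+(C+|\Omega|)/r^2+O(N_r^{-1/8})\to0.$$

Thus $\nu$ is almost surely a limit point. Apply this to a countable dense subset of $E(\varepsilon)$. Since the set of limit points is closed, the proof is complete. ∎

## 4 From the Limit Set to the Data

Causality does not depend on regret minimization. In anchored environments, it holds approximately in finite samples under any behavior.

**Theorem 3** (Finite-Sample Bound)**.** *Consider an anchored environment, $N\ge1$, and $\alpha\in(0,1)$, and put*

$$\zeta_N:=\frac1N+\sqrt{\frac{32C\big(|\Omega|\log(N+1)+\log(2/\alpha)\big)}{N}}.$$

*Under every profile of algorithms, $d(Z^N,L)\le\zeta_N$ with probability at least $1-\alpha$. On this event, if $\varepsilon>0$ and $R^N\le\varepsilon$, then $d(Z^N,E(\varepsilon))\le(1+D/\varepsilon)\zeta_N$.*

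The proof is in Appendix B.1.

Now let a parameter $\lambda\in\Lambda$ index a family of anchored environments with common action sets. The parameter may govern $P$ as well as the one-shot game. The analyst observes only $q^N$, the marginal of $Z^N$ on $A$. Let $Q(\lambda;\varepsilon)$ be the set of marginals on $A$ of the causal $\varepsilon$-equilibria at $\lambda$.

**Corollary 1** (Sharpness and Coverage)**.** *Let $\varepsilon\ge0$.*

*(i) We have $q\in Q(\lambda;\varepsilon)$ if and only if, at $\lambda$, some profile of algorithms almost surely has $\varepsilon$-AR and satisfies $q^N\to q$.*

*(ii) With $D$ and $\zeta_N$ evaluated at $\lambda$, the region*

$$\big\{\lambda\in\Lambda:d\big(q^N,Q(\lambda;\varepsilon+D\zeta_N)\big)\le\zeta_N\big\}$$

*contains the true parameter with probability at least $1-\alpha-\Pr(R^N>\varepsilon)$.*

*Proof.* Part (i) follows from Theorem 1(i)–(ii). For part (ii), suppose that $R^N\le\varepsilon$ and $d(Z^N,L)\le\zeta_N$. A point of $L$ nearest to $Z^N$ then lies in $O(\varepsilon+D\zeta_N)$. Taking marginals does not increase $d$, so Theorem 3 gives the claim. ∎

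## 5 An Investment Example

A firm receives no signal and observes only its payoff. The state is good or bad, with equal stationary probabilities. It stays the same with probability $p=(1+\rho)/2$, where $\rho\in[0,1)$. Investing pays $\lambda\in(0,1)$ in the good state and $-1$ in the bad state. Abstaining pays zero, and so reveals nothing. The environment is anchored because $P$ is positive. We take $\varepsilon=0$.

Let $x$ and $y$ be the joint frequencies of investing in the good state and of investing in the bad state. For either regret family, obedience reduces to $y\le\lambda x$. Hence $BCE(0)$ allows every investment frequency in $[0,(1+\lambda)/2]$. An observed frequency in $(0,1/2]$ then excludes no value of $\lambda$.

Causality adds the inequality

$$(1-\rho)x\le y.\tag{8}$$

To see this, fix a plan started from $\psi$. Let $b_n$ be the probability of the good state in period $n$ given the firm's past, and let $\Phi(b):=\max\{2b-1,0\}$. Assign the score $1-\rho$ to a good investment, $-1$ to a bad one, and zero to abstention.

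If the firm invests, the conditional expectation of the score plus $\Phi(b_{n+1})$ is

$$(1-\rho)b_n-(1-b_n)+\rho b_n=2b_n-1\le\Phi(b_n).$$

If it abstains, this expectation is $\rho\,\Phi(b_n)\le\Phi(b_n)$. Since $\Phi(b_1)=0$ and $\Phi\ge0$, the expected total score is nonpositive. Thus (8) holds on every $L_K^-$, and hence on $L=L^-$.

If $\lambda<1-\rho$, obedience and (8) force $x=y=0$. The limit set is then a single point, although $BCE(0)$ allows investment more than half of the time. Equivalently, any positive long-run investment frequency implies $\lambda\ge1-\rho$.

The threshold is exact. The $K$-plan that invests until the first loss has $Ky\le1$ and $Kx=\frac12\sum_{k=0}^{K-1}p^k\to1/(1-\rho)$. If $\lambda>1-\rho$, its mean is therefore a causal equilibrium for large $K$.

If the firm instead observed every past state, then (2) would give the lower threshold $(1-\rho)/(1+\rho)$. So the limit set depends on both persistence and feedback, neither of which enters $BCE(\varepsilon)$.

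## 6 Further Results and Discussion

### 6.1 Robustness to the Transition Matrix

An analyst who does not know the feedback maps may use $L_1^+$, which does not depend on them. One who does not know $P$ either may use the set $L^{\mathrm{all}}$ of distributions

$$\nu(a,t,\theta)=\psi(\theta)\pi(t\mid\theta)\sum_s\kappa(s\mid\theta)\,\mathbb 1\{s(t)=a\}.\tag{9}$$

Summing over $\theta'$ in (2) shows that $L\subseteq L_1^+\subseteq L^{\mathrm{all}}$ for every $P$. Even this set improves on $BCE(\varepsilon)$.

**Proposition 1.** *Let $\varepsilon>0$.*

*(i) If $|A_i|\ge2$ and $|T_j|\ge2$ for some $i\ne j$, then $L^{\mathrm{all}}\cap O(\varepsilon)$, and hence $E(\varepsilon)$, has lower dimension than $BCE(\varepsilon)$.*

*(ii) If feedback is revealing, then $L^{\mathrm{all}}\cap O(\varepsilon)$ is the closure of the union of the sets $E(\varepsilon)$ over all irreducible and aperiodic $P$ with stationary distribution $\psi$.*

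*Proof.* (i) Under (9), the distribution of $a_i$ given $(t,\theta)$ does not depend on $t_j$. On consistent distributions, this is a system of linear equations. It is violated by any consistent $\nu_1$ under which $a_i$ is a nonconstant function of $t_j$. It is satisfied by the Bayes Nash distribution $\nu_0$. For small $w>0$, the point $(1-w)\nu_0+w\nu_1$ thus lies in $BCE(\varepsilon)$ but outside the affine hull of $L^{\mathrm{all}}$.

(ii) One inclusion was noted above. For the other, let $\nu\in O(\varepsilon)$ have the form (9). For $\rho\in[0,1)$, take

$$P(\theta\mid\theta')=\rho\,\mathbb 1\{\theta=\theta'\}+(1-\rho)\psi(\theta).$$

With the same $\kappa$, formula (2) gives a point within $1-\rho$ of $\nu$. This point lies in $L$ by Theorem 2(ii). By (7), $d(\nu,E(\varepsilon))\le(1+D/\varepsilon)(1-\rho)$. Now let $\rho\to1$. ∎

Our restrictions do require the current-period signals to be correctly specified. They do not share the robustness of $BCE(\varepsilon)$ to additional, unmodeled signals about the current state.

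### 6.2 What If There Is No Anchor?

With a stationary start, deterministic limits can be characterized in every environment.

**Proposition 2.** *Let $\varepsilon\ge0$, and suppose that $\theta^0$ has distribution $\psi$. A distribution $\nu$ is the almost sure limit of $Z^N$ under some profile that almost surely has $\varepsilon$-AR if and only if $\nu\in L^-\cap O(\varepsilon)$.*

*Proof.* Sufficiency was shown in the proof of Theorem 1(ii). For necessity, conditioning on the seeds gives $\mathbb EZ^N\in L_N^-$. Bounded convergence gives $\nu\in L^-$, and $\varepsilon$-AR gives $\nu\in O(\varepsilon)$. ∎

Limit points are harder to describe. Call a closed set *valid* if it almost surely contains all limit points of $(Z^N)$ under every profile that almost surely has $\varepsilon$-AR. The intersection $E^*(\varepsilon)$ of all valid sets is valid, since it equals the intersection of countably many of them. By Theorem 1, $E^*(\varepsilon)\subseteq E(\varepsilon)$, with equality in anchored environments. There, Theorem 2 computes it to any precision when $\varepsilon>0$ and the data are rational. No such result holds for all environments.

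**Theorem 4** (No Effective Description in General)**.** *Fix $\varepsilon\ge0$. Consider two-player environments with rational data, singleton signal sets, and payoff-only feedback. No algorithm, given such an environment and a set $F\subseteq\Omega$, distinguishes the case $\max_{\nu\in E^*(\varepsilon)}\nu(F)=1$ from the case $\max_{\nu\in E^*(\varepsilon)}\nu(F)=1/2$.*

The proof is in Appendix B.2.

## 7 Concluding Remarks

No-regret play must be obedient, and it must be generated from what the players observe. In anchored environments, these two requirements describe its limit set exactly. The second can be informative about payoffs when obedience alone is not.

Our results concern sharpness rather than efficiency. The polytopes $L_K^\pm$ can be very large, and the rule in Theorem 1(iii) is very slow. A particular algorithm used in practice may reach fewer equilibria. Excluding any causal equilibrium in an anchored environment, however, takes an assumption beyond safety and uncoupledness.

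## A The Guarded Algorithm

The algorithm follows the plan while estimated regrets are below a threshold. Otherwise, it takes the approachability step of Blackwell (1956) and Hart and Mas-Colell (2000). Payoffs are estimated by importance weighting, as in Hart and Mas-Colell (2001) and Auer, Cesa-Bianchi, Freund and Schapire (2002).

### A.1 Definition

Fix a player and an epoch $m$. Index the periods of the epoch by $n=1,\dots,2^m$, and divide them into blocks of length $\ell_m$, the last possibly incomplete. The player restarts his component of $\sigma_m$ in each block, feeding it only the signals and feedback of that block.

He keeps a vector $\hat S_n$ of estimated cumulative regrets, with one coordinate for each of his functions in $\mathcal G$, and with $\hat S_0=0$. Define, coordinate by coordinate,

$$w_n:=\max\{\hat S_n-\varepsilon n-\eta_m2^m,\ 0\}.$$

In period $n$, let $w$ be the part of $w_{n-1}$ that corresponds to his current signal. If $w=0$, let $q$ be the point mass on the planned action. Otherwise, we say that the guard *fires*, and he chooses $q\in\Delta(A_i)$ as follows.

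- For external regret, $q$ is proportional to $w$.
- For internal regret, $q$ solves $\sum_jq(j)w(j,k)=q(k)\sum_jw(k,j)$ for all $k$. Any stationary distribution of the continuous-time chain with rates $w(j,k)$ is a solution.

With probability $\gamma:=2^{-m/4}$, he *explores* by choosing an action uniformly. Otherwise, he draws from $q$. Let $p$ be the resulting distribution of his action, and let $U(k)$ be the payoff that action $k$ would bring in this period. He computes

$$\hat U(k):=\mathbb 1\{a_i=k\}\,U(k)/p(k),$$

which requires only his realized payoff, and sets $\hat S_n:=\hat S_{n-1}+\hat r_n$. The vector $\hat r_n$ vanishes off the coordinates of the current signal. On those coordinates,

$$\hat r_n(k):=\hat U(k)-\langle q,\hat U\rangle\quad\text{(external)},\qquad\hat r_n(j,k):=q(j)\big[\hat U(k)-\hat U(j)\big]\quad\text{(internal)}.$$

### A.2 Proof of Lemma 3

Below, $c$ denotes constants that do not depend on $m$ or $n$. We condition on the selected plans.

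*Estimation error.* Let $S_n$ be the vector of the player's true cumulative regrets within the epoch, before taking positive parts. The increments of $\hat S_n-S_n$ are bounded by $c/\gamma$. Given the past, the current signal, and $U$, the estimate $\hat U$ has mean $U$. The conditional means of the increments are therefore bounded by $c\|p-q\|_1\le c\gamma$. Over the epoch, they sum to at most $c\,2^{3m/4}$.

By Azuma's inequality, a given coordinate of the martingale part exceeds $2^{7m/8}$ in absolute value at a given time with probability at most $2\exp(-2^{m/4}/c)$. A union bound and the Borel–Cantelli lemma give, almost surely for all large $m$,

$$\max_{n\le2^m}\|\hat S_n-S_n\|_\infty\le c\,2^{7m/8}.\tag{10}$$

This holds against every adversary.

*Part (a).* The choice of $q$ gives $\langle w_{n-1},\hat r_n\rangle=0$ for every value of $\hat U$, whether or not the guard fires. Also, $w_n\le|w_{n-1}+\hat r_n|$ coordinatewise. Hence

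$$\|w_n\|_2^2\le\|w_{n-1}\|_2^2+\|\hat r_n\|_2^2\le\|w_{n-1}\|_2^2+c/\gamma^2.$$

Since $w_0=0$, we get $\|w_n\|_2\le c\,2^{3m/4}$. By (10), for all large $m$, every coordinate of $S_n$ is at most $\varepsilon n+\eta_m2^m+c\,2^{7m/8}$. Sum over the epochs that have begun by time $N$, all of which satisfy $2^m\le N$. As $\eta_m\to0$, each cumulative regret is at most $\varepsilon N+o(N)$, almost surely.

*Part (b).* Write $\sigma=\sigma_m$ and $\ell=\ell_m$. Consider the *reference path*, which has the same states and signals as actual play, but on which all players follow $\sigma$ in every block. Define

$$z(\theta):=\ell\big[\mu(\sigma,\theta)-\mu(\sigma)\big],\qquad h(\theta):=\sum_{j\ge0}\sum_{\theta'}P^{j\ell}(\theta'\mid\theta)\,z(\theta').$$

The function $z$ has mean zero under $\psi$, and the chain mixes geometrically. Hence the series converges and $\|h(\theta)\|_1\le c\ell$.

Let $X_b$ be the reference count vector in complete block $b$. Let $\vartheta_b$ be the last state of that block, and let $\vartheta_0$ be the state preceding the epoch. Since $h-P^\ell h=z$, the vectors

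$$X_b-\ell\mu(\sigma)+h(\vartheta_b)-h(\vartheta_{b-1})$$

are martingale differences bounded by $c\ell$. There are at most $2^m/\ell$ of them, and $\ell\le m$. By Azuma's inequality, a given coordinate of a given partial sum exceeds $2^{7m/8}$ in absolute value with probability at most $2\exp(-2^{3m/4}/(cm))$.

The terms in $h$ telescope, and an incomplete block contributes at most $2\ell$. By a union bound and the Borel–Cantelli lemma, almost surely for all large $m$, the reference counts are within $c\,2^{7m/8}$ of $n\mu(\sigma)$ for every $n\le2^m$.

The number of explorations in the epoch is binomial with mean $I2^{3m/4}$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is at most $2I2^{3m/4}$ for all large $m$, almost surely.

Suppose that no guard fires in the first $n$ periods. Up to that time, actual and reference play coincide in every block without an exploration. The other blocks contain at most $2Im2^{3m/4}$ periods. Hence the actual counts are within $c\,2^{7m/8}$ of $n\mu(\sigma)$. If $\mu(\sigma)\in O(\varepsilon+\eta_m/2)$, then (10) shows that every coordinate of every player's $\hat S_n$ is at most

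$$\varepsilon n+\eta_m2^{m-1}+c\,2^{7m/8}.$$

For large $m$, this is less than $\varepsilon n+\eta_m2^m$, because $\eta_m\ge1/m$. So no guard fires in period $n+1$. By induction, no guard fires in the epoch, and the bound on the counts holds for all $n$. ∎

## B Proofs

### B.1 Proof of Theorem 3

Lemma 1 bounds conditional expected sums from above only. Exponential inequalities under two-sided bounds are known (Peligrad, Utev and Wu (2007)). We need the following one-sided version.

**Lemma 4.** *Let $(X_n)$ be adapted to $(\mathcal F_n)$, with $|X_n|\le1$. Suppose that, for some $C\ge1$,*

$$\mathbb E[X_{n+1}+\dots+X_{n+k}\mid\mathcal F_n]\le C\qquad\text{for all }n\ge0,\ k\ge1.$$

*Then, for all $x>0$,*

$$\Pr(X_1+\dots+X_N\ge Nx)\le2\exp\big(-Nx^2/(32C)\big).$$

*Proof.* We may assume that $x\le1$. Write $S_n:=X_1+\dots+X_n$, and write $\mathbb E_0$ for expectation given $\mathcal F_0$. Fix $K$. For $1\le n<K$, let $W_n:=\mathbb E[S_K-S_n\mid\mathcal F_n]$. Since $W_n\le C$, we have $|W_n|\le2C-W_n$. Hence

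$$\mathbb E_0|W_n|\le2C+\mathbb E_0S_n-\mathbb E_0S_K\le3C-\mathbb E_0S_K.$$

The right side is nonnegative. Expanding the square gives

$$\mathbb E_0S_K^2=\sum_{n\le K}\mathbb E_0X_n^2+2\sum_{n<K}\mathbb E_0[X_nW_n]\le7CK-2K\,\mathbb E_0S_K.$$

Put $\beta:=1/(2K)$, and use $e^y\le1+y+y^2$ for $|y|\le1$. The terms in $\mathbb E_0S_K$ cancel, leaving

$$\mathbb E_0e^{\beta S_K}\le1+7CK\beta^2.$$

The same bound holds conditionally for each later block of length $K$. An incomplete final block contributes a factor of at most $e^{1/2}<2$. By Markov's inequality,

$$\Pr(S_N\ge Nx)\le2\exp\big(-N\beta(x-7C\beta)\big).$$

Take $K=\lceil7C/x\rceil$. Then $x/(16C)\le\beta\le x/(14C)$, and the claim follows. ∎

Fix $f\in[0,1]^\Omega$ and let $X_n:=f(\omega^n)-v(f)$. By (M), (3), and (4), the conditional expected sum over any $k$ future periods is at most $V_k-kv(f)\le C$. So Lemma 4 applies.

There are $(N+1)^{|\Omega|}$ functions $f\in[0,1]^\Omega$ whose values are multiples of $1/N$. By a union bound, with probability at least $1-\alpha$, all of them satisfy

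$$\langle f,Z^N\rangle-v(f)\le\zeta_N-1/N.$$

The left side equals $\min_{\nu\in L}\langle f,Z^N-\nu\rangle$. It changes by at most $1/N$ when an arbitrary $f\in[0,1]^\Omega$ is rounded down to this grid. By (1), $d(Z^N,L)\le\zeta_N$. The last assertion of the theorem follows from (7). ∎

### B.2 Proof of Theorem 4

A *tile system* is a finite set of tiles with a horizontal and a vertical compatibility relation. Berger (1966) proved that it is undecidable whether a given system tiles $\mathbb Z^2$. By compactness, a system that does not tile $\mathbb Z^2$ fails to tile some finite square.

We combine two known ideas. One is the encoding of tilings as coordination problems with private observations (see Berwanger and van den Bogaard (2015)). The other is a hidden variable whose changes can be observed although its value cannot (Kaijser (1975)).

*States.* Fix a tile system. A state consists of a phase in $\{1,\dots,6\}$, an offset $o\in\{0,1,2\}$, a hidden bit $h$, a flip bit $e$, and a sign $\xi\in\{-1,1\}$.

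- Phases 1, 3, and 5 repeat or advance with probability $1/2$ each. Phases 2 and 4 advance. Phase 6 returns to phase 1.
- The variables $e$ and $\xi$ are redrawn uniformly and independently in every period.
- The variables $o$ and $h$ change only on leaving phase 6. Then $o$ is redrawn uniformly, and the flip bit of that phase-6 period is added to $h$ modulo 2.

This chain is irreducible, and it is aperiodic because it has a self-loop. We call one passage through the six phases a *round*.

*Actions and payoffs.* An action consists of a tile and a guess in $\{0,1\}$. Each player is assigned a label in every period.

Player 1's label is $\mathsf x$ in phase 1, $\mathsf y$ in phases 2–4, and $\mathsf z$ in phase 5. Player 2's label is the same, except that it is $\mathsf x$ in phase 2 if $o=1$, and $\mathsf z$ in phase 4 if $o=2$.

Phase 6 is a *test*. It passes if the ordered pair of tiles is equal (when $o=0$), horizontally compatible (when $o=1$), or vertically compatible (when $o=2$). Both labels are then $(\text{pass},e)$. Otherwise, both labels are "fail."

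Number the six labels $1,\dots,6$. A player's payoff is $\xi$ times the number of his label, so his feedback is exactly his label and the sign. Let $F$ be the set of outcomes in which player 1's guess equals $h$.

The sign $\xi^n$ is independent of the past, the current actions, and the other current state variables. Hence $(g(\omega^n))_n$ is a bounded martingale difference sequence for each $g\in\mathcal G$. Every profile of algorithms therefore has $0$-AR almost surely.

If phases 1, 3, and 5 of a round last $p$, $s$, and $r$ periods, then player 1 reads the word $\mathsf x^p\mathsf y^{s+2}\mathsf z^r$. Player 2 reads a word of the same length. Its numbers of $\mathsf x$'s and $\mathsf z$'s are $(p,r)$, $(p+1,r)$, or $(p,r+1)$, according as $o=0$, $1$, or $2$.

*Case 1: a tiling exists.* Fix a tiling. Let each player name the tile whose coordinates are the numbers of $\mathsf x$'s and $\mathsf z$'s that he has seen since the last test. Every test after the first then passes. From the end of the first test on, the parity of the flips observed by player 1 differs from $h$ by a constant.

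In periods $j!\le n<(j+1)!$, let him guess this parity if $j$ is even, and its complement if $j$ is odd. He is eventually right throughout every second such interval. Thus $\limsup_NZ^N(F)=1$ almost surely, and $E^*(\varepsilon)$ contains a point with $\nu(F)=1$.

*Case 2: no tiling exists.* Choose $k$ such that the square $\{1,\dots,k\}^2$ cannot be tiled, and fix any profile of algorithms. Condition on the seeds, the history before a round, and all signs. Each player's tile at the coming test is then a function of the word that he reads.

For $1\le p,r\le k$, place at $(p,r)$ player 1's answer to $\mathsf x^p\mathsf y^{2k+3-p-r}\mathsf z^r$. Suppose that the test passed for all these words and all offsets. Offset 0 would make the two players agree on these words. Offsets 1 and 2 would then make the array a tiling of the square. So some word and offset lead to failure, and the round fails with conditional probability at least $2^{-(2k+1)}/3$.

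It follows that, from any history, a failure occurs within a fixed number of periods with probability bounded away from zero. The failures divide time into stretches. By the Borel–Cantelli lemma, the longest stretch up to time $N$ has length $O(\log N)$, almost surely.

Whether a test fails does not depend on its flip bit. The flips at failed tests affect only $h$, which affects no feedback. We may therefore generate these flips from a separate i.i.d. uniform sequence, and condition on all other randomness. This fixes the actions and the failure times.

On the stretch after the $j$-th failure, $h$ equals a fixed sequence plus the parity of the first $j$ unobserved flips. These parities are independent and uniform. Apart from the initial stretch, $N(Z^N(F)-1/2)$ is thus a weighted sum of independent uniform signs. Each weight is at most the length of its stretch in absolute value, so the squared weights sum to $O(N\log N)$.

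Hoeffding's inequality and the Borel–Cantelli lemma give $Z^N(F)\to1/2$ almost surely. Since the profile was arbitrary, the set $\{\nu:\nu(F)=1/2\}$ is valid, and so it contains $E^*(\varepsilon)$.

The environment is computable from the tile system. An algorithm that distinguished the two cases would therefore contradict Berger's theorem. ∎
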